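\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.0in]{geometry}
\usepackage[hidelinks]{hyperref}
\newcommand\R{\mathbb R}
\newcommand\C{\mathbb C}
\newcommand\PP{\mathbb P}
\newcommand\E{\mathbb E}
\newcommand\K{\mathcal K}
\newcommand\eps{\varepsilon}
\renewcommand\Re{\operatorname{Re}}
\renewcommand\Im{\operatorname{Im}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{Negative moments of the CREM partition function\\ at complex temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ho proved that, at high temperature, every negative moment of the partition function $Z$ of the continuous random energy model (CREM) is comparable with the corresponding power of its mean, uniformly in the depth $N$. We study how much of this survives at a non-real inverse temperature $\beta=\sigma+i\tau$. Suppose that the covariance function $A$ is $C^1$ near $0$ and that $A'(0)>0$. For $|\sigma|<\beta_c$ and every $\tau\neq0$, we show that $\PP(|Z|\le\eps\,\E|Z|)$ is of order $\eps^2$, uniformly in large $N$ and in $\eps\le1$. Thus $\E|Z|^{-s}$ is comparable with $(\E|Z|)^{-s}$ for $0<s<2$ and is infinite for $s\ge2$. For $0<\sigma<\beta_c$, the limiting normalized moment has a pole at $s=2$ whose coefficient is $\exp(-(\kappa+o(1))/|\tau|)$ as $\tau\to0$, with an explicit $\kappa>0$. The comparison fails for $|\sigma|>\beta_c$, and an example shows that the condition $A'(0)>0$ cannot be dropped.

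\paragraph{MSC2020 subject classifications:} 60K35; 60G15; 60J80; 82B44.
\end{abstract}

\section{Introduction}

The continuous random energy model (CREM) of Bovier and Kurkova \cite{BK} is a Gaussian process on the binary tree of depth $N$. Write $|u|$ for the depth of a vertex $u$, and $u\wedge w$ for the last common ancestor of $u$ and $w$. Given a non-decreasing function $A$ on $[0,1]$ with $A(0)=0$ and $A(1)=1$, put
\[
V_n=N A(n/N),\qquad v_n=V_n-V_{n-1}.
\]
The edges between depths $n-1$ and $n$ carry independent centered Gaussian variables of variance $v_n$, and $X_u$ is their sum along the path from the root to $u$. Hence $\E[X_uX_w]=V_{|u\wedge w|}$. We study the small values of
\[
Z_{\beta,N}=\sum_{|u|=N}e^{\beta X_u},\qquad \beta=\sigma+i\tau\in\C .
\]
For real $\beta$, this sum is small only if all of its terms are. For non-real $\beta$, the terms can also cancel.

\subsection{Main results}

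The right derivative at $0$ of the concave hull of $A$ and the critical inverse temperature are
\[
\hat a=\sup_{0<x\le1}\frac{A(x)}{x},\qquad \beta_c=\sqrt{\frac{2\log2}{\hat a}} .
\]
Suppose that $A'$ exists and is H\"older continuous near $0$. Ho \cite[Theorem 1.3]{Ho} proved that for real $0<\beta<\beta_c$, every $s>0$ and all large $N$,
\begin{equation}\label{eq:Ho}
\E\big[Z_{\beta,N}^{-s}\big]\le C(A,\beta,s)\,\E[Z_{\beta,N}]^{-s}.
\end{equation}
We work under the following condition.

\begin{assumption}\label{ass}
The function $A$ is continuously differentiable on $[0,x_1]$ for some $x_1>0$, and $a_0:=A'(0)>0$.
\end{assumption}

This implies $a_0\le\hat a<\infty$. Away from $0$, the function $A$ may have jumps and flat pieces, and it need not be concave. Our first result gives the exact range of exponents for which \eqref{eq:Ho} extends to the strip $|\sigma|<\beta_c$.

\begin{theorem}\label{thm:main}
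Let Assumption~\ref{ass} hold, and let $|\sigma|<\beta_c$ and $\tau\ne0$. There are $c,C,N_0>0$, depending only on $A$ and $\beta$, such that for all $N\ge N_0$ and $0<\eps\le1$,
\begin{equation}\label{eq:ball}
c\,\eps^2\le\PP\big(|Z_{\beta,N}|\le\eps\,\E|Z_{\beta,N}|\big)\le C\eps^2 .
\end{equation}
For these $N$, we have $\E|Z_{\beta,N}|^{-s}=\infty$ when $s\ge2$, and
\begin{equation}\label{eq:mom}
\frac{c}{2-s}\,\big(\E|Z_{\beta,N}|\big)^{-s}\le\E|Z_{\beta,N}|^{-s}\le\frac{C}{2-s}\,\big(\E|Z_{\beta,N}|\big)^{-s},\qquad 0<s<2 .
\end{equation}
\end{theorem}

\begin{remark}
The upper bound in \eqref{eq:mom} implies the one with $|\E Z_{\beta,N}|$ in place of $\E|Z_{\beta,N}|$. It also shows that $\log|Z_{\beta,N}|-\log\E|Z_{\beta,N}|$ is bounded in $L^2$. No restriction is placed on the size of $\tau$. Already for $A(x)=x$, the strip meets all three phases of the complex model (expectation dominated, fluctuation dominated and glassy), as well as the boundaries between them.
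\end{remark}

The range of admissible exponents therefore drops from $(0,\infty)$ to $(0,2)$ as soon as $\beta$ leaves the real axis. The next theorem measures how the obstruction disappears as $\tau\to0$.

\begin{theorem}\label{thm:residue}
Let Assumption~\ref{ass} hold, and let $0<\sigma<\beta_c$. For all sufficiently small $\tau\neq0$, the limit
\[
\rho(\beta)=\lim_{s\uparrow2}\ \lim_{N\to\infty}\ (2-s)\,\E\Big|\frac{Z_{\beta,N}}{\E Z_{\beta,N}}\Big|^{-s}
\]
exists in $(0,\infty)$, and
\[
\lim_{\tau\to0}|\tau|\log\rho(\sigma+i\tau)=-\frac{\pi}{4\sigma}\Big(\frac{2\log2}{a_0}-\sigma^2\Big).
\]
\end{theorem}

Finally, the strip in Theorem~\ref{thm:main} cannot be widened, and the hypothesis $a_0>0$, which \eqref{eq:Ho} does not need, cannot be removed.

\begin{proposition}\label{prop:sharp}
Write $R_N(s)=\E|Z_{\beta,N}|^{-s}\,(\E|Z_{\beta,N}|)^s$.
\begin{enumerate}
\item[(a)] If $\hat a<\infty$ and $|\sigma|>\beta_c$, there is $c>0$ such that $R_N(s)\ge e^{csN}$ for all $s>0$ and all large $N$.
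\item[(b)] There is a covariance function $A$, with $A'$ H\"older continuous on $[0,1]$ and $A'(0)=0$, with the following property. If $\beta=i\tau$ with $0<\hat a\tau^2<\log2$, then $\limsup_N R_N(s)=\infty$ for every $s>1$.
\end{enumerate}
\end{proposition}

We do not treat the lines $|\sigma|=\beta_c$.

\subsection{Related models}

For positive cascades, negative moments were obtained by Molchan \cite{Mol} and Liu \cite{Liu}. Ho's proof of \eqref{eq:Ho} adapts a bootstrap of Benjamini and Schramm \cite{BS}. These arguments bound a sum from below by one of its terms, which is not possible for complex weights.

The phase diagram at complex temperature goes back to Derrida, Evans and Speer \cite{DES} for polymers on trees, and to Kabluchko and Klimovsky \cite{KK} for the generalized random energy model. For the CREM on Galton--Watson trees, Fels, Hartung and Klimovsky studied weak correlations in \cite{FHK1} and proved limit theorems in the non-glassy phases for smooth strictly concave $A$ in \cite{FHK2}. Limit theorems of this kind give no control of negative moments.

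The closest results concern limiting objects in the expectation dominated phase. Damek and Mentemeier \cite{DM} proved absolute continuity of the limit of Biggins' complex martingale \cite{Big}. Aru, Jego and Junnila \cite{AJJ1,AJJ2} proved that imaginary multiplicative chaos has a smooth positive density, so that its negative absolute moments are finite exactly below order $2$. The exponent $2$ is thus the expected one. What Theorem~\ref{thm:main} adds is uniformity in $N$ on the whole strip, including the regions where the martingale does not converge. The essential singularity in Theorem~\ref{thm:residue} has the form of a Griffiths singularity; see \cite{LSS} for Lee--Yang zeros of a diluted ferromagnet. We know of no earlier result of this type for the CREM, even when $A(x)=x$.

\subsection{Proof strategy}

We keep the two-step plan of \cite{Ho}, an initial estimate followed by a bootstrap, but both steps need different proofs. The initial estimate is a reverse H\"older inequality that is uniform in $\tau$. We write $Z_{\beta,N}/\E Z_{\beta,N}$ as the terminal value of a continuous martingale, whose bracket is a positive chaos at parameter $2\sigma$. Lacoin \cite{Lac} used such brackets for complex multiplicative chaos. We control the upper tail of the bracket by a maximum principle, in the tradition of the steepness comparisons for the KPP equation \cite{KPP,AHR}; see also \cite{BZ} for tightness via recursions. Our comparison function depends on the number of particles alive, which allows $A$ to be non-concave.

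In the bootstrap, we replace positivity by the fact that $e^{\beta G}$, for $G$ Gaussian, is spread along a curve. The curvature of this curve then gives Fourier decay. The lower bound in \eqref{eq:ball} comes from a non-degenerate zero that is stable under perturbation, as in \cite{AJJ2}.

For Theorem~\ref{thm:residue}, we show that the cheapest cancellation comes from a particle at depth of order $1/|\tau|$ whose weight has modulus of order one and phase close to $\pi$. Ho's theorem is an input in this step.

\paragraph{Outline.} Section~\ref{sec:init} contains the initial estimate and Section~\ref{sec:boot} the bootstrap. Theorem~\ref{thm:main}, Theorem~\ref{thm:residue} and Proposition~\ref{prop:sharp} are proved in Sections~\ref{sec:main}, \ref{sec:res} and \ref{sec:sharp}. The positive constants $c$ and $C$ may change from line to line and never depend on $N$.

\section{Initial estimate for the modulus of the partition function}\label{sec:init}

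In this section the tree has depth $n$, the cumulative variances $0=V_0\le V_1\le\dots\le V_n$ are arbitrary, and $Z=\sum_{|u|=n}e^{\beta X_u}$.

\begin{proposition}\label{prop:init}
Let $a,\sigma_0>0$ satisfy $a\sigma_0^2<2\log2$. There are $q>1$, $C<\infty$ and $\eta_0<1$, depending only on $a$ and $\sigma_0$, such that the following holds. If $V_j\le aj$ for all $j$ and $|\sigma|\le\sigma_0$, then for every $\tau\in\R$,
\[
\|Z\|_q\le C\|Z\|_1\qquad\text{and}\qquad\PP\big(|Z|\le\tfrac12\E|Z|\big)\le\eta_0 .
\]
\end{proposition}

We embed the model in continuous time by letting each edge between depths $j-1$ and $j$ carry an independent Brownian motion during $[V_{j-1},V_j]$. At a time $t\in(V_{j-1},V_j]$ there are $m(t)=2^j$ particles, with positions $X_u(t)$. Put $b=(\log2)/a$, so that $2^j\ge e^{bV_j}$ for every $j$. Since $\sigma_0^2<2b$, we can fix $\theta\in(1/2,1]$ and $\gamma\in(0,1]$, and then $K_0\ge1$, such that
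\begin{equation}\label{eq:constants}
\gamma\big(b-2\sigma_0^2\theta^2(1+\gamma)\big)>2\sigma_0^2\theta^2/K_0 .
\end{equation}
For a bounded piecewise continuous function $f\ge0$, consider
\begin{equation}\label{eq:Q}
Q=1+\int_0^{V_n}f(t)\sum_u e^{2\sigma X_u(t)}\,dt ,
\end{equation}
where the sum runs over the particles alive at time $t$.

\subsection{Two lemmas on the positive chaos}

\begin{lemma}[Steepness]\label{lem:steep}
The function $w(x)=-\log\E\exp(-e^xQ)$ satisfies
\[
w'\ge\theta w\big(1-(K_0w)^\gamma\big)\quad\text{on }\R .
\]
\end{lemma}

\begin{proof}
If $Q$ is approximated almost surely, then $w$ and $w'$ converge pointwise by bounded convergence. We may therefore replace the integral in \eqref{eq:Q} by a Riemann sum.

We build $Q$ backwards from time $V_n$. At each stage we have a time $t$, a number $m\ge e^{bt}$ of particles, and the contribution $\tilde Q$ of the future of one particle placed at the origin. Let now $w(x)=-\log\E\exp(-e^x\tilde Q)$, and put
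\[
K=K_0\,m\,e^{-bt}\ge K_0,\qquad y=(Kw)^\gamma,\qquad I=\theta w(1-y),\qquad P=w_x-I .
\]
We show that $P\ge0$ at every stage. This holds at the start, where $\tilde Q=0$. At the end $m=1$ and $t=0$, so it gives the lemma. Three operations occur.

\emph{Adding a constant $h\ge0$ to $\tilde Q$.} Both $w$ and $w_x$ increase by $he^x$. Since $I_w\le\theta\le1$, the function $P$ does not decrease.

\emph{Passing a branching point.} The function $w$ is doubled and $m$ is halved. Then $y$ is unchanged and $P$ is doubled.

\emph{Moving along an edge for a time $r\in[0,r_0]$.} Here $\tilde Q$ is multiplied by $e^{2\sigma B_r}$ for an independent Brownian motion $B$, and $K$ is multiplied by $e^{br}$. Either $\tilde Q=0$, and there is nothing to prove, or $\tilde Q>0$ almost surely. In the latter case $w(r,x)$ is smooth and positive, $w_x\ge0$, and $e^{-w}$ solves a heat equation. Thus $w_r=2\sigma^2(w_{xx}-w_x^2)$. Regarding $I$ as a function of $(r,w)$, we compute
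\begin{equation}\label{eq:P}
P_r-2\sigma^2(P_{xx}-2w_xP_x)=-I_r+2\sigma^2(I_{ww}-I_w)\,w_x^2 ,
\end{equation}
where
\[
I_r=-\theta\gamma b\,wy,\qquad I_w\le\theta,\qquad I_{ww}=-\theta\gamma(1+\gamma)\,y/w .
\]
At a point where $P<0$, we have $0\le w_x\le\theta w$ and $y<1$. In particular $K_0w\le Kw\le y$. At such a point, the right side of \eqref{eq:P} is at least
\[
\theta wy\Big[\gamma\big(b-2\sigma^2\theta^2(1+\gamma)\big)-2\sigma^2\theta^2/K_0\Big],
\]
which is positive by \eqref{eq:constants}.

Uniformly in $r\le r_0$, we have $w\to0$ as $x\to-\infty$ and $w\to\infty$ as $x\to+\infty$. Moreover $P\ge-\theta w$ everywhere, and $P\ge0$ where $w\ge1$. So if $P$ took a negative value, it would attain a negative minimum on $[0,r_0]\times\R$, necessarily at some $r>0$. There $P_r\le0$, $P_x=0$ and $P_{xx}\ge0$, so the left side of \eqref{eq:P} is non-positive. This is a contradiction.
\end{proof}

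\begin{lemma}[Comparison of moments]\label{lem:Qmom}
There is $\lambda>0$ such that $c\lambda^p\le\E Q^p\le C_p\lambda^p$ for every $0<p<\theta$. The constants $c$ and $C_p$ depend only on $p,\theta,\gamma,K_0$.
\end{lemma}

\begin{proof}
The function $y=(K_0w)^\gamma$ increases from $0$ to $\infty$, and Lemma~\ref{lem:steep} gives $y'\ge\gamma\theta y(1-y)$. Choose $x_0$ with $y(x_0)=1/2$ and put $\lambda=e^{-x_0}$. Integrating the differential inequality gives $y(x_0-h)\le e^{-\gamma\theta h}$ for $h\ge0$. Therefore
\[
\PP(Q>\lambda e^h)\le2\,\E\big[1-e^{-Q/(\lambda e^h)}\big]\le2w(x_0-h)\le2e^{-\theta h},
\]
which proves the upper bound. For the lower bound, use
\[
\E(Q/\lambda)^p\ge\E\min(1,Q/\lambda)\ge1-e^{-w(x_0)}\qquad\text{and}\qquad w(x_0)=2^{-1/\gamma}/K_0 .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:init}}

The process $M_t=m(t)^{-1}\sum_ue^{\beta X_u(t)-\beta^2t/2}$ is a continuous martingale with $M_0=1$ and $M_{V_n}=Z/\E Z$. The brackets of its real and imaginary parts add up to $Q-1$, where $Q$ is given by \eqref{eq:Q} with
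\[
f(t)=|\beta|^2m(t)^{-2}e^{-(\sigma^2-\tau^2)t}.
\]
By the inequalities of Doob and Burkholder--Davis--Gundy, $\|Z/\E Z\|_q$ and $\|Q^{1/2}\|_q$ are comparable for each $q>1$, with constants depending only on $q$.

Fix $1<q'<q<2\theta$. Lemma~\ref{lem:Qmom} gives $\|Z\|_q\le C\|Z\|_{q'}$. By H\"older's inequality, $\|Z\|_{q'}\le\|Z\|_1^\vartheta\|Z\|_q^{1-\vartheta}$ for some $\vartheta\in(0,1)$, so $\|Z\|_q\le C\|Z\|_1$. The second assertion follows from
\[
\tfrac12\|Z\|_1\le\|Z\|_q\,\PP\big(|Z|>\tfrac12\|Z\|_1\big)^{1-1/q}.\tag*{\qed}
\]

\section{Small values via a bootstrap argument}\label{sec:boot}

We return to the CREM under Assumption~\ref{ass}. Let $Z^{(k)}$ be the partition function of the subtree rooted at a vertex of depth $k$, with energies measured from that vertex. Put
\[
\mu_k=\E|Z^{(k)}|,\qquad U_k=Z^{(k)}/\mu_k .
\]
Fix a compact set $\K\subset\{|\sigma|<\beta_c\}\setminus\{0\}$. All constants in this section are uniform in $\beta\in\K$.

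\begin{proposition}\label{prop:fourier}
For every $j\ge1$ there is $C_j$ such that, for all large $N$, all $\beta\in\K$ and all $\xi\in\C$,
\[
\big|\E e^{i\Re(\xi U_0)}\big|\le C_j(1+|\tau\xi|)^{-j}.
\]
\end{proposition}

Choose $a>\hat a$ with $a\sigma^2<2\log2$ on $\K$. Decrease $x_1$ so that $a_0/2\le A'\le a$ on $[0,x_1]$, and put $\delta=x_1(1-\hat a/a)$. For $k\le\delta N$ we have $V_{k+j}-V_k\le aj$ for all $j$. Indeed, this is clear if $k+j\le x_1N$, and otherwise $V_{k+j}\le\hat a(k+j)\le aj$. Proposition~\ref{prop:init} thus applies to $Z^{(k)}$, and we have
\begin{equation}\label{eq:top}
\PP(|U_k|\le1/2)\le\eta_0<1\quad(0\le k\le\delta N),\qquad v_k\in[a_0/2,a]\quad(1\le k\le\delta N).
\end{equation}

The first lemma describes the effect of a single edge.

\begin{lemma}\label{lem:edge}
Let $G$ be a centered Gaussian variable of variance $v>0$. Uniformly for $\beta$ in a compact subset of $\C\setminus\{0\}$, the following bounds hold.
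\begin{enumerate}
\item[(i)] For all $z\in\C$, $\ \E|e^{\beta G}-z|^{-1/4}\le Ce^{\sigma^2v}(1+v^{-1/8})$.
\item[(ii)] For all $\xi\in\C$ and $v\in[a_0/2,a]$, $\ |\E e^{i\Re(\xi e^{\beta G})}|\le C(1+|\tau\xi|)^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The case $z=0$ is clear. Let $z\ne0$ and $r\le1/2$. If $|1-ze^{-\beta G}|\le r$, then $\beta G$ is within $2r$ of $\log z+2\pi i\mathbb Z$. This confines $G$ to a union of intervals of length at most $4r/|\beta|$, at mutual distance at least $4/|\beta|$. The union has probability at most $Cr(1+v^{-1/2})$. Hence $\E|1-ze^{-\beta G}|^{-1/2}\le C(1+v^{-1/4})$, and the Cauchy--Schwarz inequality gives (i).

(ii) We may assume $\tau\xi\ne0$. Put $\varphi(x)=\Re(\xi e^{\beta x})$ and $\zeta=\xi\beta e^{\beta x}$. Then $\varphi'=\Re\zeta$ and $\varphi''=\sigma\Re\zeta-\tau\Im\zeta$, so
\[
\max(|\varphi'|,|\varphi''|)\ge c|\tau\xi|e^{\sigma x}.
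\]
The zeros of each of the functions $\varphi''$ and $\varphi'\pm\varphi''$ are spaced $\pi/|\tau|$ apart. So each interval $[l,l+1]$, $l\in\mathbb Z$, splits into a bounded number of intervals on which $\varphi'$ is monotone and one of $|\varphi'|,|\varphi''|$ stays above $c|\tau\xi|e^{\sigma l}$. By van der Corput's lemma \cite[Chapter VIII, \S1.2]{St}, the integral of $e^{i\varphi}$ against the Gaussian density over $[l,l+1]$ has modulus at most $C|\tau\xi|^{-1/2}e^{-\sigma l/2-cl^2}$. We conclude by summing over $l$.
\end{proof}

By (i) and Jensen's inequality, $\inf_z\E|e^{\beta G}-z|\ge c$ for $v\in[a_0/2,a]$. Write $Z^{(k)}=e^{\beta G}Z'+e^{\beta G'}Z''$, where $Z',Z''$ are the partition functions of the two subtrees. Integrating over $G$ first, we obtain
\begin{equation}\label{eq:mu}
c\mu_{k+1}\le\mu_k\le C\mu_{k+1},\qquad k+1\le\delta N .
\end{equation}

The second lemma is a rough bound, which needs no information on the variances deep in the tree. From now on, $p=1/10$ and $D_k=\E|U_k|^{-p}$.

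\begin{lemma}\label{lem:rough}
There is $C_1>0$ such that $D_k\le e^{C_1N}$ for all $0\le k\le N$.
\end{lemma}

\begin{proof}
Put $c_1=\frac12\min_\K e^{-\tau^2/2}$ and let $0<\eps<\min(c_1,1/N)$. Let $\ell$ be the largest index in $(k,N]$ with $v_\ell>\eps$, and let $\ell=k$ if there is none. Then $V_N-V_\ell\le N\eps\le1$. It follows that $|\E Z^{(\ell)}|\ge2c_1$ and
\[
\E\big|Z^{(\ell)}/\E Z^{(\ell)}-1\big|^2\le e^{|\beta|^2N\eps}-1\le CN\eps .
\]
Hence $\PP(|Z^{(\ell)}|\le c_1)\le CN\eps$.

Suppose that $\ell>k$. Fix a vertex $u$ of depth $\ell$ in the subtree that defines $Z^{(k)}$, and let $G$ be the variable on the edge into $u$. Then
\[
Z^{(k)}=e^{\beta X'}Z^ue^{\beta G}+R .
\]
Here $Z^u$ is a copy of $Z^{(\ell)}$, the variable $X'$ is a centered Gaussian of variance at most $N$, and $G$ is independent of $(X',Z^u,R)$. Lemma~\ref{lem:edge}(i) gives
\[
\E\big[|Z^{(k)}|^{-1/4};\,|Z^u|>c_1\big]\le e^{CN}\eps^{-1/8}.
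\]
Whether or not $\ell>k$, we obtain $\PP(|Z^{(k)}|\le\eps)\le e^{CN}\eps^{1/8}$. After enlarging $C$, this holds for all $\eps>0$. Since $p<1/8$ and $\mu_k\le e^{CN}$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fourier}]
We first show that $D_k\le C$ for $k\le\delta N/2$ and $N$ large. If $k+h\le\delta N$, then
\begin{equation}\label{eq:decomp}
U_k=\frac{\mu_{k+h}}{\mu_k}\sum_{|u|=h}e^{\beta X_u}U^u .
\end{equation}
Here depths and energies are measured in the subtree, and the $U^u$ are independent copies of $U_{k+h}$, independent of the $X_u$. Condition on the $U^u$ and select one of largest modulus. Integrate over the edge into that vertex by Lemma~\ref{lem:edge}(i), and then over the remaining edges. With \eqref{eq:top} and \eqref{eq:mu}, this gives
\[
D_k\le C_2^h\,\E\min_{|u|=h}|U^u|^{-p}\le C_2^h\big(2+\eta_0^{2^h-1}D_{k+h}\big),
\]
where $C_2$ does not depend on $h$. For the second inequality, single out one copy. The minimum is at most $2$ unless all the other $2^h-1$ copies have modulus at most $1/2$.

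Fix $h$ so large that $C_2^h\eta_0^{2^h-1}\le\min(1/2,e^{-4C_1h/\delta})$. Starting from $k\le\delta N/2$, iterate the inequality $J=\lfloor\delta N/(2h)\rfloor$ times. For large $N$ we have $Jh\ge\delta N/4$, so Lemma~\ref{lem:rough} yields $D_k\le4C_2^h+1$.

Now fix $k$ with $p2^k\ge j$. We can write $U_0=\sum_{|u|=k}\zeta_ue^{\beta G_u}$, where $G_u$ is the variable on the edge into $u$, $\bar u$ is the parent of $u$, and $\zeta_u=(\mu_k/\mu_0)e^{\beta X_{\bar u}}U^u$. Given the $\zeta_u$, the terms are independent. By Lemma~\ref{lem:edge}(ii), \eqref{eq:top} and \eqref{eq:mu},
\[
\big|\E e^{i\Re(\xi U_0)}\big|\le C\,\E\prod_{|u|=k}|\tau\xi\zeta_u|^{-p}\le C|\tau\xi|^{-p2^k}D_k^{2^k},
\]
with constants depending on $k$. Together with the trivial bound $1$, this proves the proposition.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Fix $\beta$ with $|\sigma|<\beta_c$ and $\tau\ne0$. By Proposition~\ref{prop:fourier} with $j=3$ and Fourier inversion, $U_0$ has a density on $\C$ that is bounded uniformly in large $N$. This is the upper bound in \eqref{eq:ball}.

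For the lower bound, put $L=2/(1-\eta_0)$ and $\mathcal A=\{z\in\C:1/2\le|z|\le L\}$. By \eqref{eq:top} and Markov's inequality,
\begin{equation}\label{eq:annulus}
\PP(U_k\in\mathcal A)\ge(1-\eta_0)/2,\qquad k\le\delta N .
\end{equation}

\begin{lemma}\label{lem:zero}
There is $k\ge1$ such that, for every $z\in\mathcal A^{2^k}$, the map
\[
F_z:\R^{2^k}\to\C,\qquad F_z(y)=\sum_lz_le^{\beta y_l},
\]
has a zero at which its differential is onto.
\end{lemma}

\begin{proof}
By choosing $y_l\in[0,2\pi/|\tau|]$, we can give the $l$-th term any prescribed argument. Its modulus then lies in $[1/R,R]$, where $R=R(\beta,L)$. Group the terms into $J=2^{k-1}$ pairs, and choose their sums $c_1,\dots,c_J$ successively. Let $\vartheta$ be an argument of $-(c_1+\dots+c_{j-1})$, arbitrary if this sum is zero, and give the terms of the $j$-th pair the arguments $\vartheta\pm\pi/4$. Then $|c_j|^2\le2R^2$, and $c_j$ has a non-positive scalar product with $c_1+\dots+c_{j-1}$. So $S=c_1+\dots+c_J$ satisfies $|S|\le R\sqrt{2J}$.

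The two partial derivatives of each pair are orthogonal, with moduli in $[|\beta|/R,|\beta|R]$. By the inverse function theorem and compactness, there is $r_0=r_0(\beta,R)>0$ such that the $j$-th pair takes every value within $r_0$ of $c_j$, at a point where its differential is invertible. For large $k$ we have $|S|/J\le r_0$, and we move each pair to the value $c_j-S/J$.
\end{proof}

Fix this $k$. By the implicit function theorem, every $z\in\mathcal A^{2^k}$ has a neighborhood on which
\[
\operatorname{Leb}\{y\in B:|F_{z'}(y)|\le\eps\}\ge c\eps^2,\qquad0<\eps\le1,
\]
for some ball $B$ and some $c>0$. By compactness, the same $B$ and $c$ can be used on all of $\mathcal A^{2^k}$.

By \eqref{eq:decomp}, $U_0=(\mu_k/\mu_0)F_z(y)$, where $z=(U^u)_{|u|=k}$ and $y=(X_u)_{|u|=k}$ are independent. The eigenvalues of the covariance matrix of $y$ lie in $[a_0/2,C]$, so the density of $y$ is bounded below on $B$. Also $\PP(z\in\mathcal A^{2^k})\ge c$ by \eqref{eq:annulus}, and $\mu_k/\mu_0\le C$ by \eqref{eq:mu}. This proves the lower bound in \eqref{eq:ball}.

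The remaining assertions follow from \eqref{eq:ball}, the identity
\[
\E|U_0|^{-s}=s\int_0^\infty\eps^{-s-1}\PP(|U_0|\le\eps)\,d\eps ,
\]
and the bound $\E|U_0|^{-s}\ge1$ given by Jensen's inequality. \qed

\section{Proof of Theorem~\ref{thm:residue}}\label{sec:res}

\subsection{Reduction to the branching random walk}

Put $W_{\beta,N}(j)=\sum_{|u|=j}2^{-j}e^{\beta X_u-\beta^2V_j/2}$, so that $W_{\beta,N}(N)=Z_{\beta,N}/\E Z_{\beta,N}$. Let $W_\beta(j)$ be the same martingale for the infinite tree in which every edge has variance $a_0$.

We use a standard $L^q$ estimate; compare \cite{Big} and \cite[Section 3.2]{LW}. Fix $q\in(1,2]$ with $q\sigma^2\hat a<2\log2$. The von Bahr--Esseen inequality states that $\E|\sum\xi_l|^q\le2\sum\E|\xi_l|^q$ for independent centered real variables. We apply it to real and imaginary parts, conditionally on the first $j-1$ generations. The $j$-th increment of either martingale then has $q$-th moment at most
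\[
C\,2^{-(q-1)j}\exp\Big(\frac q2\big((q-1)\sigma^2+\tau^2\big)\hat aj\Big).
\]
This decays geometrically if $|\tau|\le\tau_0$, for some $\tau_0>0$. Hence $W_\beta=\lim_jW_\beta(j)$ exists, and uniformly in $|\tau|\le\tau_0$ and $n\le N$,
\begin{equation}\label{eq:Lq}
\|W_\beta-W_\beta(n)\|_q+\|W_{\beta,N}(N)-W_{\beta,N}(n)\|_q\le Ce^{-cn}.
\end{equation}
Since $v_j\to a_0$ for each fixed $j$, it follows that $Z_{\beta,N}/\E Z_{\beta,N}\to W_\beta$ in law. It also follows that $W_\beta\to W_\sigma$ in $L^1$ as $\tau\to0$.

We have $\mu_0\ge|\E Z_{\beta,N}|$, so the bound of Proposition~\ref{prop:fourier} holds for $Z_{\beta,N}/\E Z_{\beta,N}$ and passes to the limit. Thus, for $0<|\tau|\le\tau_0$, the variable $W_\beta$ has a smooth density $f_\beta$ with
\begin{equation}\label{eq:deriv}
\|\nabla^jf_\beta\|_\infty\le C_j|\tau|^{-j-2},\qquad j\ge0 .
\end{equation}
For $s<2$, Theorem~\ref{thm:main} provides uniform integrability, so the inner limit in the definition of $\rho$ is $(2-s)\E|W_\beta|^{-s}$. Therefore $\rho(\beta)=2\pi f_\beta(0)$.

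Replacing $\beta$ by $\beta\sqrt{a_0}$, we may assume in the rest of this section that all edges have variance $1$ and that $0<\sigma<\sqrt{2\log2}$. By conjugation we may take $\tau>0$. Put
\[
g=\log2-\frac{\sigma^2}2,\qquad\kappa=\frac{\pi g}{2\sigma}.
\]
It remains to prove that $\tau\log f_\beta(0)\to-\kappa$ as $\tau\downarrow0$.

Write $Y_u=X_u-\sigma|u|$ and $T_u=e^{\sigma Y_u-g|u|}$. Then
\begin{equation}\label{eq:polar}
W_\beta(n)=\sum_{|u|=n}T_u(\beta),\qquad T_u(\beta)=e^{\tau^2|u|/2}\,T_u\,e^{i\tau Y_u}.
\end{equation}
Let $G$ be a standard Gaussian variable. Exponential tilting gives, for $F\ge0$,
\begin{equation}\label{eq:tilt}
\E\sum_{|u|=j}T_uF(Y_u)=\E F(\sqrt j\,G).
\end{equation}
Finally, \eqref{eq:Ho} for $A(x)=x$ gives
\begin{equation}\label{eq:real}
\sup_n\E W_\sigma(n)^{-s}<\infty\quad\text{for all }s>0 .
\end{equation}
In particular $W_\sigma>0$ almost surely.

\subsection{Upper bound}

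\begin{lemma}\label{lem:upper}
For every $r>0$, $\ \limsup_{\tau\downarrow0}\tau\log\PP(|W_\beta|\le e^{-r/\tau})\le-\kappa$.
\end{lemma}

\begin{proof}
By \eqref{eq:Lq}, we can fix $L$ such that, with $n=\lceil L/\tau\rceil$ and $\tau$ small,
\begin{equation}\label{eq:trunc}
\PP\big(|W_\beta-W_\beta(n)|>e^{-r/\tau}\big)\le e^{-\kappa/\tau}.
\end{equation}
Fix a small $\eta>0$. We show that almost all the mass at depth $n$ has its phase in the interval $\mathcal I=[-2\eta,\pi-3\eta]$, whose length is less than $\pi$. For $|u|\le n$, define
\[
m_u=T_u\,\psi_{|u|}(Y_u),\qquad\psi_j(y)=\PP\big(\tau(y+\sqrt{n-j}\,G)\notin\mathcal I\big).
\]
By \eqref{eq:tilt}, $M_j=\sum_{|u|=j}m_u$ is a martingale. Its terminal value $M_n$ is the mass with phase outside $\mathcal I$. Projecting \eqref{eq:polar} on the direction of the midpoint of $\mathcal I$ gives
\begin{equation}\label{eq:project}
|W_\beta(n)|\ge\sin(\eta/2)\,W_\sigma(n)-2M_n .
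\end{equation}
Put $T^*=\max_{|u|\le n}T_u\ge1$.

\emph{Step 1: each $m_u$ is small compared with $T^*$.} Let $B$ be the event that some $u$ with $|u|\le n$ has $\tau Y_u>\pi-4\eta$ and $T_u>e^{-\eta/\tau}$. Put $h=g/(2\sigma)$ and $\alpha=g/(2\sigma^2)$. By \eqref{eq:tilt},
\[
\E\sum_{|u|=j}T_u^{1+\alpha}e^{hY_u}=\exp\Big(j\Big[\frac{(\alpha\sigma+h)^2}2-\alpha g\Big]\Big)=1 .
\]
Since $h\pi=\kappa$, Markov's inequality gives
\begin{equation}\label{eq:B}
\PP(B)\le(n+1)\exp\Big(-\frac{\kappa-(4h+1+\alpha)\eta}\tau\Big).
\end{equation}
If $\tau Y_u<-\eta$, then $T_u\le e^{-\sigma\eta/\tau}$. If $\tau Y_u\in[-\eta,\pi-4\eta]$, then $\psi_{|u|}(Y_u)\le2e^{-\eta^2/(2n\tau^2)}$. So there is $\gamma>0$ such that, outside $B$ and for small $\tau$,
\begin{equation}\label{eq:smallm}
\max_{|u|\le n}m_u\le e^{-\gamma/\tau}T^* .
\end{equation}

\emph{Step 2: so is their sum.} We claim that for all $J,\lambda>0$,
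\begin{equation}\label{eq:conc}
\PP\Big(M_n>\lambda(n+1)J,\ \max_{|u|\le n}m_u\le J\Big)\le e^{1-\lambda}.
\end{equation}
For $0\le x\le J$ and $j\ge1$, convexity and the inequality $e^{1/(j+1)}-1\le1/j$ give
\[
e^{x/((j+1)J)}\le1+\frac{x}{jJ}.
\]
The variables $m_u$, $|u|=j$, are independent given the first $j-1$ generations. Hence
\[
\exp\Big(\frac{M_j}{(j+1)J}\Big)\,\mathbf 1\Big\{\max_{|u|\le j}m_u\le J\Big\}
\]
is a supermartingale. Its initial value is at most $e$, which proves \eqref{eq:conc}.

Doob's inequality for $W_\sigma(j)$ gives $\PP(T^*>e^{\kappa/\tau})\le e^{-\kappa/\tau}$. Apply \eqref{eq:conc} with $\lambda=\tau^{-2}$ and $J=2^le^{-\gamma/\tau}$, for all $0\le l\le\lceil\kappa/(\tau\log2)\rceil$. With \eqref{eq:smallm}, we find that outside an event of probability at most $\PP(B)+2e^{-\kappa/\tau}$,
\begin{equation}\label{eq:Mn}
M_n\le2\tau^{-2}(n+1)e^{-\gamma/\tau}T^* .
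\end{equation}

\emph{Step 3: the total mass is not much smaller than $T^*$.} Put $\gamma'=\min(\gamma,r)/2$. The maximum $T^*$ is attained at a vertex with $T_u\ge1$, and $W_\sigma(n)$ is at least the contribution of its subtree. By the branching property and \eqref{eq:real}, for every $s>0$,
\begin{align*}
\PP\big(W_\sigma(n)<e^{-\gamma'/\tau}T^*\big)&\le\sum_{|u|\le n}\PP(T_u\ge1)\,\PP\big(W_\sigma(n-|u|)<e^{-\gamma'/\tau}\big)\\
&\le C_s(n+1)e^{-s\gamma'/\tau}.
\end{align*}
If $s\gamma'>\kappa$, this is at most $e^{-\kappa/\tau}$ for small $\tau$.

Outside the exceptional events, \eqref{eq:project} and \eqref{eq:Mn} give
\[
|W_\beta(n)|\ge\tfrac12\sin(\eta/2)\,e^{-r/(2\tau)}>2e^{-r/\tau}
\]
for small $\tau$. With \eqref{eq:trunc}, we obtain $\PP(|W_\beta|\le e^{-r/\tau})\le\PP(B)+4e^{-\kappa/\tau}$. We conclude by \eqref{eq:B}, letting $\eta\downarrow0$.
\end{proof}

To pass to the density, approximate $f_\beta$ on the disc of radius $\eps$ by its Taylor polynomial of degree $j-1$. All norms on polynomials of bounded degree are equivalent, so by scaling
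\[
f_\beta(0)\le C_j\big(\eps^{-2}\,\PP(|W_\beta|\le\eps)+\eps^j\|\nabla^jf_\beta\|_\infty\big).
\]
Take $\eps=e^{-r/\tau}$ and $j>\kappa/r$. Lemma~\ref{lem:upper} and \eqref{eq:deriv} give $\limsup\tau\log f_\beta(0)\le-\kappa+2r$. Since $r>0$ is arbitrary, the upper bound follows.

\subsection{Lower bound}

We use two vertices on one branch, with phases slightly below and slightly above $\pi$. Together they can cancel the rest of the tree exactly.

Fix $\delta\in(0,1/4)$ and put $n_\pm=\lfloor(1\pm\delta)\pi\sigma/(g\tau)\rfloor$. Constants may depend on $\sigma$ and $\delta$, except for $C_\sigma$, which depends only on $\sigma$. Let $u$ have depth $n_+$, let $u_0,\dots,u_{n_+}=u$ be its ancestral line, and put $\ell_j=\log T_{u_j}$. Decomposing along this line,
\begin{equation}\label{eq:spine}
W_\beta=\sum_{j=0}^{n_+}T_{u_j}(\beta)S_j(\beta),\qquad T_{u_j}(\beta)=\exp\Big(\frac\beta\sigma\,\ell_j+j\Big(\frac{\tau^2}2+\frac{i\tau g}\sigma\Big)\Big),
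\end{equation}
and the same holds with $\sigma$ in place of $\beta$. The family $(S_j(\beta),S_j(\sigma))_j$ is independent of $(\ell_j)_j$. For $j<n_+$, the variable $S_j(\beta)$ has the law of $\frac12e^{\beta G-\beta^2/2}W_\beta$ with $G$ independent of $W_\beta$. The variable $S_{n_+}(\beta)$ is the martingale limit of the subtree at $u$.

Recall that $\E|W_\beta|\le C$, that $W_\sigma>0$, and that $W_\beta\to W_\sigma$ in $L^1$. So there are $R>1$ and $\omega(\tau)\to0$ such that, for small $\tau$, the following event $H$ has probability at least $1/2$:
\begin{gather*}
S_j(\sigma)\in[1/R,R]\quad\text{and}\quad|S_j(\beta)-S_j(\sigma)|\le\omega(\tau)\qquad\text{for }j\in\{0,n_-,n_+\},\\
\sum_{j=0}^{n_+}\big(|S_j(\beta)|+S_j(\sigma)\big)\le\tau^{-2}.
\end{gather*}
Put $d=\delta\tau^{-1/2}$, and let $H'$ be the event that $\ell_j\in[-3d,-d]$ for all $j\notin\{0,n_-,n_+\}$. On $H\cap H'$, the terms of \eqref{eq:spine} with these indices contribute at most $Ce^{-d}\tau^{-2}=o(1)$.

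Regard \eqref{eq:spine} as a function of $(x,y)=(\ell_{n_-},\ell_{n_+})$, with the other $\ell_j$ and the $S_j$ held fixed. Uniformly on $H\cap H'$, it differs from
\[
\Psi(x,y)=S_0(\sigma)-S_{n_-}(\sigma)e^{-i\pi\delta}e^x-S_{n_+}(\sigma)e^{i\pi\delta}e^y
\]
by $o(1)$, in $C^1$ on compact sets. The map $\Psi$ has a non-degenerate zero, given by
\[
S_{n_-}(\sigma)e^x=S_{n_+}(\sigma)e^y=\frac{S_0(\sigma)}{2\cos\pi\delta},
\]
and its coefficients range over a compact set. By the inverse function theorem, for small $\tau$ the function \eqref{eq:spine} also has a zero, in a fixed square. On a larger fixed square $\mathcal S$ it is $C$-Lipschitz. Hence, on $H\cap H'$,
\begin{equation}\label{eq:area}
\operatorname{Leb}\{(x,y)\in\mathcal S:|W_\beta|\le\eps\}\ge c\eps^2,\qquad0<\eps\le1 .
\end{equation}

We now estimate the cost of this configuration. The sequence $(\ell_j)$ is a Gaussian random walk whose steps have variance $\sigma^2$ and mean $-\nu$, where $\nu=\log2+\sigma^2/2$. Since $\nu^2-2\sigma^2\log2=g^2$, its density with respect to the centered walk is
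\[
\exp\Big(-\frac{\nu y}{\sigma^2}-\frac{n_+\nu^2}{2\sigma^2}\Big)\ge c\,2^{-n_+}e^{-(1+\delta)\kappa/\tau}\qquad\text{for }(x,y)\in\mathcal S .
\]
For the centered walk, consider each of the stretches $[0,n_-]$ and $[n_-,n_+]$.
\begin{itemize}
\item The first step lands in $[-5d/2,-3d/2]$ with probability at least $e^{-C_\sigma d^2}$.
\item Until the last step, the walk then stays within $d/2$ of that point with probability at least $c$. This follows from Brownian scaling, because $n_+\le Cd^2$.
\item The last step reaches the prescribed value $x$ or $y$ with density at least $e^{-C_\sigma d^2}$.
\end{itemize}
Let $E_u=H\cap H'\cap\{(\ell_{n_-},\ell_{n_+})\in\mathcal S,\ |W_\beta|\le\eps\}$. By \eqref{eq:area}, independence and Fubini's theorem,
\[
\PP(E_u)\ge c\,\eps^2\,2^{-n_+}\exp\Big(-\frac{(1+\delta)\kappa+4C_\sigma\delta^2}\tau\Big).
\]
On $E_u$ we have $W_\sigma\le C$, while the subtree at $u$ contributes $T_uS_{n_+}(\sigma)\ge c$ to $W_\sigma$. So at most a bounded number of the events $E_u$, $|u|=n_+$, can occur together. Therefore $\PP(|W_\beta|\le\eps)\ge c\sum_u\PP(E_u)$. Dividing by $\pi\eps^2$ and letting $\eps\downarrow0$, we get
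\[
\liminf_{\tau\downarrow0}\tau\log f_\beta(0)\ge-(1+\delta)\kappa-4C_\sigma\delta^2 .
\]
Letting $\delta\downarrow0$ completes the proof of Theorem~\ref{thm:residue}. \qed

\section{Proof of Proposition~\ref{prop:sharp}}\label{sec:sharp}

\subsection{Outside the strip}

By symmetry we may take $\sigma>\beta_c$. Fix $a$ with $2\log2/\sigma^2<a<\hat a$, and let $n$ maximize $V_n-an$. Since $A(x)>ax$ for some $x$, we have $V_n-an\ge cN$ for large $N$. Maximality gives $V_n-V_j\ge a(n-j)$ for $j\le n$, and in particular $v_n\ge a$. Put $p=2\log2/(a\sigma^2)<1$. Subadditivity of $t\mapsto t^p$ and Jensen's inequality give
\begin{equation}\label{eq:fractional}
\big(\E|Z_{\beta,N}|^p\big)^{1/p}\le2^{n/p}e^{p\sigma^2V_n/2}\mu_n .
\end{equation}

For a lower bound on $\E|Z_{\beta,N}|$, split each edge variable at depth $n$ into independent parts of variances $v_n-a$ and $a$. Then $Z_{\beta,N}=\sum_{|u|=n}e^{\beta X_u'}\Xi_u$, where $X'_u$ has variance $V'=V_n-a$. The $\Xi_u$ are independent copies of $e^{\beta G}Z^{(n)}$, with $G$ of variance $a$, and they are independent of $X'$. Lemma~\ref{lem:edge}(i) gives $\inf_z\E|\Xi_u-z|\ge c\mu_n$. Integrating first over the $\Xi_u$ attached to the largest $X'_u$, we obtain
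\begin{equation}\label{eq:max}
\E|Z_{\beta,N}|\ge c\mu_n\,\E\max_ue^{\sigma X_u'}\ge c\mu_n\,2^ne^{\sigma^2V'/2}\ \tilde\E\Big[\Big(\sum_{|w|=n}e^{\sigma(X_w'-X_u')}\Big)^{-1}\Big].
\end{equation}
In the last expression $u$ is fixed and $\tilde\PP$ is the law tilted by $e^{\sigma X_u'}$; we used $\max_ux_u\ge\sum x_u^2/\sum x_u$. The tilt only shifts the increments along the ancestral line $(u_j)$ of $u$.

For $j<n$, put $\Delta_j=V'-V_j\ge a(n-j-1)$. By Kolmogorov's inequality, with $\tilde\PP$-probability at least $3/4$,
\[
X'_u-X_{u_j}\ge\sigma\Delta_j-2\sqrt N\qquad\text{for all }j<n .
\]
Let $\Sigma_j=\sum_{|w\wedge u|=j}e^{\sigma(X'_w-X_{u_j})}$ and $h=\sqrt p<1$. Since $h^2\sigma^2a=2\log2$,
\[
\tilde\E\,\Sigma_j^h\le2^{n-j-1}e^{h^2\sigma^2\Delta_j/2}\le e^{h^2\sigma^2\Delta_j}.
\]
So with probability at least $3/4$, we have $\Sigma_j\le(4N)^{1/h}e^{h\sigma^2\Delta_j}$ for all $j<n$. On the intersection of these two events, the sum in \eqref{eq:max} is at most $e^{C\sqrt N}$. Comparing \eqref{eq:max} with \eqref{eq:fractional}, we find that for large $N$,
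\[
\log\frac{\E|Z_{\beta,N}|}{(\E|Z_{\beta,N}|^p)^{1/p}}\ge(1-p)\frac{\sigma^2}2(V_n-an)-C\sqrt N\ge cN .
\]
Since $\E|Z_{\beta,N}|^{-s}\ge(\E|Z_{\beta,N}|^p)^{-s/p}$ by Jensen's inequality, this proves (a).

\subsection{An example with vanishing initial slope}

Let $\chi$ be smooth and non-decreasing, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. Put $L_0=1$, $L_{j+1}=(2L_j)^4$ and
\[
A(x)=\sum_{j\ge0}\big(L_j^{-3/2}-L_{j+1}^{-3/2}\big)\chi(L_jx).
\]
Then $A(0)=0$ and $A(1)=1$. The derivative $A'$ is a sum of bumps with disjoint supports, of widths $1/(2L_j)$ and heights $O(L_j^{-1/2})$. So $A'$ is H\"older continuous with exponent $1/2$, and $A'(0)=0$.

Take $N=L_j$ with $j\ge1$, and put $n=N^{3/4}$. Then $A=N^{-3/2}$ on $[1/N,n/N]$, so $v_1=N^{-1/2}$ and $v_2=\dots=v_n=0$. For $\beta=i\tau$,
\[
W:=\frac{Z_{\beta,N}}{\E Z_{\beta,N}}=\tfrac12e^{\tau^2v_1/2}\big(e^{i\tau G_1}W_1+e^{i\tau G_2}W_2\big),
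\]
where $G_1,G_2$ have variance $v_1$ and $W_1,W_2$ are the normalized partition functions of the two subtrees. These four variables are independent. By orthogonality of martingale increments and the condition $\hat a\tau^2<\log2$, there is $c_0>0$ such that
\[
\E|W_l-1|^2\le\sum_{k>n}2^{1-k}e^{\tau^2\hat ak}\le Ce^{-3c_0n},\qquad l=1,2 .
\]
Put $\eps=e^{-c_0n}$. For large $j$, with probability at least $1/2$, both $W_1$ and $W_2$ are within $\eps$ of $1$. Independently, $|\tau(G_1-G_2)-\pi|\le\eps$ with probability at least $\eps e^{-C\sqrt N}$. When both events occur, $|W|\le C\eps$. Since $\E|W|\ge1$, for $s>1$ we obtain
\[
R_N(s)\ge\E|W|^{-s}\ge c_s\exp\big(c_0(s-1)N^{3/4}-C\sqrt N\big).
\]
This tends to infinity along $N=L_j$, which proves (b). \qed

\begin{thebibliography}{99}\small
\bibitem{AHR} J. An, C. Henderson and L. Ryzhik. Quantitative steepness, semi-FKPP reactions, and pushmi-pullyu fronts. \emph{Arch. Ration. Mech. Anal.} 247 (2023).
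\bibitem{AJJ1} J. Aru, A. Jego and J. Junnila. Density of imaginary multiplicative chaos via Malliavin calculus. \emph{Probab. Theory Related Fields} 184 (2022).
\bibitem{AJJ2} J. Aru, A. Jego and J. Junnila. The density of imaginary multiplicative chaos is positive. arXiv:2403.05289.
\bibitem{BS} I. Benjamini and O. Schramm. KPZ in one dimensional random geometry of multiplicative cascades. \emph{Comm. Math. Phys.} 289 (2009).
\bibitem{Big} J. D. Biggins. Uniform convergence of martingales in the branching random walk. \emph{Ann. Probab.} 20 (1992).
\bibitem{BK} A. Bovier and I. Kurkova. Derrida's generalized random energy models 2: models with continuous hierarchies. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 40 (2004).
\bibitem{BZ} M. Bramson and O. Zeitouni. Tightness for a family of recursion equations. \emph{Ann. Probab.} 37 (2009).
\bibitem{DM} E. Damek and S. Mentemeier. Absolute continuity of complex martingales and of solutions to complex smoothing equations. arXiv:1804.02209.
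\bibitem{DES} B. Derrida, M. R. Evans and E. R. Speer. Mean field theory of directed polymers with random complex weights. \emph{Comm. Math. Phys.} 156 (1993).
\bibitem{FHK1} M. Fels, L. Hartung and A. Klimovsky. The phase diagram of the complex continuous random energy model: the weak correlation regime. arXiv:2304.03574.
\bibitem{FHK2} M. Fels, L. Hartung and A. Klimovsky. The non-glassy phases of the complex CREM: beyond weak correlations. arXiv:2612.46367.
\bibitem{Ho} F.-H. Ho. Negative moments of the CREM partition function in the high temperature regime. arXiv:2309.04329.
\bibitem{KK} Z. Kabluchko and A. Klimovsky. Generalized random energy model at complex temperatures. arXiv:1402.2142.
\bibitem{KPP} A. Kolmogorov, I. Petrovskii and N. Piskunov. \'Etude de l'\'equation de la diffusion avec croissance de la quantit\'e de mati\`ere et son application \`a un probl\`eme biologique. \emph{Bull. Univ. \'Etat Moscou} A1 (1937).
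\bibitem{Lac} H. Lacoin. Convergence in law for complex Gaussian multiplicative chaos in phase III. \emph{Ann. Probab.} 50 (2022).
\bibitem{LSS} C. Laumann, A. Scardicchio and S. L. Sondhi. Griffiths--McCoy singularities, Lee--Yang zeros and the cavity method in a solvable diluted ferromagnet. arXiv:0712.3540.
\bibitem{LW} H. Lee and Q. Wu. Sampling from the continuous random energy model in total variation distance. arXiv:2407.00868.
\bibitem{Liu} Q. Liu. Asymptotic properties and absolute continuity of laws stable by random weighted mean. \emph{Stochastic Process. Appl.} 95 (2001).
\bibitem{Mol} G. M. Molchan. Scaling exponents and multifractal dimensions for independent random cascades. \emph{Comm. Math. Phys.} 179 (1996).
\bibitem{St} E. M. Stein. \emph{Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals}. Princeton University Press, 1993.
\end{thebibliography}

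\end{document}
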